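# Sharp Worst-Case Burn-in for Plug-in Substantive-Model-Compatible Imputation with a Diverging Number of Binary Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Li (2026) impute missing covariates in Cox regression with a Markov chain that refits a ridge working model at every step. Their bound on its mixing time is exponential in $d_n$, the total number of missing entries, although in practice they run logarithmically many sweeps. We determine how far this bound can be improved for discrete covariates, with working probabilities clipped at $\epsilon$ and Cox coefficients bounded in $\ell_1$.

When $d_n/n\to\infty$, the chain always mixes within $\exp\{(I+o(1))d_n\}$ sweeps, where $I=-\frac12\log\{4\epsilon(1-\epsilon)\}$. This is less than the square root of the earlier bound. For plug-in working models the exponent is optimal. For every $\delta>0$, and $p\to\infty$ covariates with $p\log n=o(n)$, we construct data missing at random, with $d_n\asymp np$ and with sparse, compatible logistic working models that are correct before clipping. The stationary law imputes at most a fraction $\epsilon+\delta$ of the missing entries wrongly. Started as the algorithm prescribes, the chain imputes at least a fraction $1-\epsilon-\delta$ wrongly after any given number of sweeps up to $\exp\{(I-\delta)d_n\}$. With Laplace draws of the working coefficients, the worst-case mixing time is still $\exp\{\Theta(d_n)\}$.

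## 1 Introduction

The Boston Lung Cancer Survival Cohort illustrates the question. The subgroup described by Zhang and Li (2026) has 984 patients and 63 covariates, and 1.17% of its cells are missing. They fill in these roughly 725 entries by substantive-model-compatible fully conditional specification (SMC-FCS). Their theory requires about $\varepsilon_a^{-d_n}\log(np)$ sweeps, where $d_n$ counts the missing entries and $\varepsilon_a<1$ is a constant. The rule used in their simulations would give 12 inner sweeps per iteration. We ask how much of this gap a better proof could close.

The theory of chained equations has mostly concerned the limit of the chain. Bartlett et al. (2015) introduced SMC-FCS. Liu et al. (2014) and Hughes et al. (2014) gave conditions under which chained equations agree with a joint Bayesian model, and Zhu and Raghunathan (2015) treated subjects with at most one missing value. Zou and Näf (2026) proved convergence of the nonparametric population algorithm under regularity conditions. In simulations, five to ten sweeps often suffice (Oberman et al., 2021), although structured missingness can slow convergence (Jackson et al., 2023). We know of no earlier lower bound that is exponential in the total number of missing entries.

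A separate literature shows that Gibbs samplers for strongly dependent variables can mix in time exponential in the dimension (Levin and Peres, 2017). Those examples cannot settle our question. With fixed working coefficients the subjects evolve independently, and $e^{O(p)}\log n$ sweeps always suffice. A lower bound of order $e^{cnp}$ must come from the refitting of the working models, which is the only link between subjects.

We obtain three results for discrete covariates whose working probabilities are clipped at $\epsilon$. First, when $d_n/n\to\infty$, the base $1/\varepsilon_a\ge(1-\epsilon)/\epsilon$ can be replaced by $\{4\epsilon(1-\epsilon)\}^{-1/2}$. For $\epsilon=0.01$ this lowers it from at least 99 to about 5.03. Second, no smaller base is valid for the plug-in chain. The lower bound holds from the algorithm's own initialization, in a design where half of the subjects are complete and the stationary imputations are nearly perfect. Third, drawing the working coefficients from a Laplace approximation does not remove the exponential dependence on $d_n$.

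Several ideas are borrowed. The upper bound uses the reduction to randomized response of Kairouz et al. (2015). Repeated fitting followed by extrapolation is a known source of instability in reinforcement learning (Baird, 1995), and voting on an expander is a standard way to correct errors (Sipser and Spielman, 1996). We also use the trace-norm complexity bound of Srebro and Shraibman (2005). The main new step is to make ordinary logistic regressions carry out such a vote, simultaneously for all $2^{d_n}$ possible imputations.

Section 2 reviews the chain, and Section 3 constructs the design. Section 4 states the results, and Section 5 discusses their scope. The proofs are in the Appendix.

## 2 Preamble

### 2.1 Setup and Notation

There are $n$ independent subjects with follow-up times $Y_i\le\tau$, event indicators $\Delta_i$ and covariates $X_i\in\mathbb R^p$. Let $R_{ik}=1$ if $X_{ik}$ is observed. Column $k$ has $d_k$ missing entries, and $d_n$ denotes their total.

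A *state* $x$ assigns a value to every missing entry and determines a completed matrix $\widetilde X$. We write $\mathrm{err}(x)$ for the fraction of missing entries at which $x$ differs from the true value. Let $\mathrm{KL}(v\|w)$ be the divergence between Bernoulli laws with means $v$ and $w$, and put

$$
I=\mathrm{KL}(\tfrac12\|\epsilon)=-\tfrac12\log\{4\epsilon(1-\epsilon)\}.
$$

The Euclidean and operator norms are written $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$, and the nuclear norm $\|\cdot\|_*$.

### 2.2 Review of the SMC-FCS sweep (Zhang and Li, 2026)

A *sweep* visits the incomplete columns in order. Code a binary covariate as $\pm1$. A visit to column $k$ sets $Z_i=(1,\widetilde X_{i,-k})$ and computes the minimizer $\widehat\alpha$ of the ridge logistic loss

$$
L_k(\alpha)=\frac1n\sum_iR_{ik}\{\log\cosh(\alpha^\top Z_i)-X_{ik}\alpha^\top Z_i\}+\frac{\lambda_{\rm ridge}}2\|\alpha\|^2 .
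$$

Zhang and Li describe two versions of the next step.

- The *plug-in chain*, in their Assumption 7 and Algorithm 1, takes $\alpha^\star=\widehat\alpha$.
- The *Laplace chain*, in their Section 3.1, draws $\alpha^\star\sim\mathcal N\{\widehat\alpha,(nH)^{-1}\}$ with $H=\nabla^2L_k(\widehat\alpha)$.

Each missing entry in the column then receives an independent proposal. It equals $+1$ with probability $\{1+\tanh(\alpha^{\star\top}Z_i)\}/2$, clipped to $[\epsilon,1-\epsilon]$. It is accepted by the Metropolis rule for the Cox factor

$$
\exp\{\Delta_i\widetilde X_i^\top\beta-\Lambda(Y_i)e^{\widetilde X_i^\top\beta}\}.
$$

The *prescribed start* draws each missing entry independently from the observed values in its column.

For fixed $(\beta,\Lambda)$, let $P$ be the sweep kernel, $\nu$ its stationary law, and $x_S$ the state after $S$ sweeps. Define

$$
t_{\rm mix}=\min\{S:\ \max_x\|P^S(x,\cdot)-\nu\|_{\rm TV}\le1/4\}.
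$$

Under their Assumptions 1–8, Theorem 1 of Zhang and Li bounds the distance after $S$ sweeps by $C_0(1-\varepsilon_a^{d_n})^S$. For clipped binary models, their constant satisfies $\varepsilon_a\le\epsilon/(1-\epsilon)$.

## 3 Proposed Least Favourable Design

### 3.1 Covariates and missingness

The design has constants $\iota,\zeta,D,\gamma,h$, chosen in Section 3.3. Put $\rho=\gamma^2$ and $a=\zeta/(1-\zeta)$. Let $p=2q$ and $X=(A,W)$, where $A\in\{\pm1\}^q$ is incomplete and $W\in[-1,1]^q$ is always observed.

Take a simple $D$-regular graph on $\{1,\dots,q\}$, and let $J$ be its adjacency matrix divided by $D$. For even $D\ge4$ and all large $q$, Friedman (2008) shows that the graph can be chosen with

$$
\|J-\Pi\|\le3D^{-1/2},\qquad \Pi=q^{-1}\mathbf 1\mathbf 1^\top. \tag{1}
$$

Each column has a threshold $t_k$. The last $\lceil\iota q\rceil$ columns are *pinned* and have $t_k=2$. The others are *ordinary* and have $t_k=t:=1/2-\sqrt\zeta$. A subject is generated as follows.

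1. Draw a type $V\in\{0,1,2\}$ with probabilities $1/2-h^3$, $1/2$ and $h^3$.
2. If $V=0$, set $F=0$. Otherwise draw independent symmetric variables $F_1,\dots,F_q$, with $|F_k|$ equal to $0$, $a$ or $1$ with probabilities $1-\rho$, $(1-\zeta)\rho$ and $\zeta\rho$.
3. Let $g$ be the odd function with $g(a)=1$ and $g(1)=-1$. If exactly one neighbour $j$ of $k$ has $F_j\ne0$, set $U_k=-g(F_j)$. Otherwise let $U_k$ be an independent fair sign.
4. Set $W_k=F_k$ if $F_k\neq0$, and $W_k=hU_k$ otherwise.
5. Put $b_k=t_k\gamma^3W_k/h$, and draw $A$ with probability proportional to $\exp(\gamma A^\top JA/2+b^\top A)$.
6. Delete $A_k$ if $V=1$ and $F_k\ne0$.

The outcome follows the Cox model with unit baseline hazard and any $\beta^0$ with $\|\beta^0\|_1\le1$. It is censored at $\tau=1$.

The true conditional law of $A_k$ is logistic:

$$
\mathbb E(A_k\mid A_{-k},W)=\tanh u_k,\qquad u_k=\gamma(JA)_k+b_k. \tag{2}
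$$

The choice of $a$ gives

$$
\mathbb E\{g(F_k)F_k\mid V\}=0. \tag{3}
$$

### 3.2 Feedback between the working models

For a missing entry put $\sigma_{ik}=\operatorname{sign}(W_{ik})$. When $h$ is small, $\sigma_{ik}$ is almost always the true value. Let $f(x)$ be the fraction of missing entries at which $x_{ik}\ne\sigma_{ik}$.

The mechanism is as follows. A wrong imputation of $A_j$ leaves a small residual in the regression for each neighbour $k$, and $U_k$ is aligned with that residual. The fitted coefficient of $W_k$ therefore moves from $t_k\gamma^3/h$ to about $\{t_k-f(x)\}\gamma^3/h$. This coefficient is learned where $|W_k|=h$, but it is applied where $|W_k|\ge a$. Its sign thus decides nearly the whole column. Theorem 2 makes this precise.

### 3.3 Tuning of the constants

Fix $0<\delta<\min(I,1/2-\epsilon)$. Choose $\iota\in(0,\delta/2)$ with $\mathrm{KL}(1/2-\iota\|\epsilon)>I-\delta/2$. Then choose $\zeta$ so small that

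$$
12\zeta\le\sqrt\zeta\le\iota(1-2\epsilon)/8 \tag{4}
$$

and, with $v_-=1/2-\iota$ and $v_+=t-11\zeta$,

$$
\mathrm{KL}(v_-\|\epsilon+\zeta)>I-\delta/2,\qquad \mathrm{KL}(v_+\|\epsilon+\zeta)>(1-\iota/3)I. \tag{5}
$$

Next take an even $D$ with $52D^{-1/4}\le\zeta^2/4$. Finally take $\gamma$, and after it $h$, sufficiently small. None of these constants depends on $n$ or $p$.

## 4 Theoretical Results

We use three assumptions.

**Assumption 1.** The covariates satisfy $\|X_i\|_\infty\le1$. Every incomplete covariate is discrete, and its working model gives each level probability at least $\epsilon\in(0,1/2)$.

**Assumption 2.** The Cox parameters used in a sweep satisfy $\|\beta\|_1\le B$ and $\Lambda(\tau)\le B$ for a fixed $B$. We write $C_B=2(1+Be^B)$.

**Assumption 3.** The dimension satisfies $p=2q\to\infty$ and $p\log n=o(n)$, and $0<\lambda_{\rm ridge}\to0$.

Assumption 1 is the clipping condition of Zhang and Li for discrete covariates. For bounded $\|\beta^0\|_1$, Assumption 2 covers the $\ell_1$ neighbourhood of $\beta^0$ and the Breslow estimator in their Theorem 1. Assumption 3 allows $p\asymp n^\kappa$ for every $\kappa\in(0,1)$, together with their ridge level of order $p\log p/n$.

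**Theorem 1 (Upper bound).** *Under Assumptions 1 and 2, for every dataset and for both chains,*

$$
\max_x\|P^S(x,\cdot)-\nu\|_{\rm TV}\le\Big\{1-\frac{\sqrt\epsilon}{d_n+1}\,e^{-Id_n-C_BBn}\Big\}^S .
$$

*In particular, $\log t_{\rm mix}\le\{I+o(1)\}d_n$ when $d_n/n\to\infty$. If the working coefficients are held fixed, then $t_{\rm mix}\le\lceil\epsilon^{-p}e^{C_BB}\log(4n)\rceil$.*

Since $2I<\log\{(1-\epsilon)/\epsilon\}$, Theorem 1 more than halves the known exponent.

The remaining theorems concern the design of Section 3. Their conclusions hold on a set of datasets whose probability tends to one. Probabilities for the chain are conditional on the data, and $o(1)$ terms are uniform over that set and over Cox parameters satisfying Assumption 2.

Call a visit *accurate* if $(\alpha^\star-\widehat\alpha)^\top H(\alpha^\star-\widehat\alpha)\le\gamma^8$. Every plug-in visit is accurate. At a visit to column $k$ in state $x$, the *favoured value* of entry $(i,k)$ is $\sigma_{ik}$ if $f(x)\le t_k$, and $-\sigma_{ik}$ otherwise. The visit is *irregular* if both of the following hold, and *regular* otherwise:

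- $|t_k-f(x)|\ge6\zeta$;
- given $\alpha^\star$, more than $\zeta d_k$ entries have probability below $1-\epsilon-\zeta$ of taking their favoured value.

**Theorem 2 (The sweep follows a threshold rule).** *Suppose Assumptions 2 and 3 hold.*

*(a) The working models are mutually compatible and correct before clipping, with $D+1$ nonzero coefficients each. The data are missing at random, and the probability of a complete record given $(X,Y,\Delta)$ is at least $h^3$. A fraction $1/2+o(1)$ of the subjects are complete, and $d_n=\{\rho/4+o(1)\}np$. If $p=O(n^\kappa)$ with $\kappa<1$, then Assumptions 1–8 of Zhang and Li hold.*

*(b) In every possible realization of a sweep, from every state, at most $\zeta q$ visits are both accurate and irregular.*

Part (b) includes states in which the imputed values depend on the data in an arbitrary way. We need this generality because a run of exponential length passes through exponentially unlikely states.

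**Theorem 3 (Sharp lower bound for the plug-in chain).** *Suppose Assumptions 2 and 3 hold.*

*(a) The stationary law satisfies $\nu\{\mathrm{err}\le\epsilon+\delta\}=1-o(1)$.*

*(b) From the prescribed start, uniformly over $1\le S\le\exp\{(I-\delta)d_n\}$,*

$$
\mathbb P\{\mathrm{err}(x_S)\ge1-\epsilon-\delta\}=1-o(1).
$$

*This remains true if $(\beta,\Lambda)$ is updated between sweeps by any rule that depends on the past and respects Assumption 2.*

*Consequently, for fixed $(\beta,\Lambda)$, the law of $x_S$ is at total variation distance $1-o(1)$ from $\nu$ throughout this range, and*

$$
I-\delta\le\frac{\log t_{\rm mix}}{d_n}\le I+o(1).
$$

Since $\delta$ is arbitrary, $I$ is the exact worst-case exponent. Clipping alone forces an expected error of at least $\epsilon-o(1)$, so the stationary imputations are nearly as accurate as possible. Yet even a burn-in of $\exp\{(I-\delta)d_n\}$ sweeps returns nearly their opposite.

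**Theorem 4 (Lower bound for the Laplace chain).** *Under Assumptions 2 and 3, there is a constant $c>0$ such that the conclusion of Theorem 3(b) holds for the Laplace chain over $1\le S\le e^{cd_n}$, and*

$$
c\le\frac{\log t_{\rm mix}}{d_n}\le I+o(1).
$$

Thus neither chain admits a mixing bound of size $e^{o(np)}$ under the hypotheses of Theorem 1 of Zhang and Li.

## 5 Discussion

The exponentially large sweep counts in Assumptions 11 and 14 of Zhang and Li cannot be made subexponential without further hypotheses. Sparsity, compatibility, a small missing fraction and a large complete subsample are not enough. Independent chains from the prescribed start all enter the same wrong region, so their agreement is not evidence of stationarity. When $\beta=0$ every proposal is accepted, and the results apply to ordinary chained equations with clipped ridge logistic models.

The construction is a worst case. It relies on strong extrapolation, and its positivity and eigenvalue constants, although fixed, are very small. It does not suggest that the lung cancer analysis mixed slowly. Nor does it contradict the inferential theorems of Zhang and Li, which also assume that the working fits are consistent.

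Several questions remain. We have not found the exact exponent for the Laplace chain, where noise in the coefficients offers a cheaper way out of the wrong region. We have not treated continuous incomplete covariates. Finally, Bartlett et al. (2015) fit each working model to all rows, including those where its response is imputed. The proof of Theorem 1 allows such fits, but our lower bounds concern fits to the observed rows.

## References

Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *Proceedings of ICML*, 30–37.

Bartlett, J. W., Seaman, S. R., White, I. R. and Carpenter, J. R. (2015). Multiple imputation of covariates by fully conditional specification: accommodating the substantive model. *Statistical Methods in Medical Research* 24, 462–487.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

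Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory of Probability and Its Applications* 15, 458–486.

Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. *Memoirs of the American Mathematical Society* 195.

Hughes, R. A., White, I. R., Seaman, S. R., Carpenter, J. R., Tilling, K. and Sterne, J. A. C. (2014). Joint modelling rationale for chained equations. *BMC Medical Research Methodology* 14, 28.

Jackson, J., Mitra, R., Hagenbuch, N., McGough, S. and Harbron, C. (2023). A complete characterisation of structured missingness. arXiv:2307.02650.

Kairouz, P., Oh, S. and Viswanath, P. (2015). The composition theorem for differential privacy. *Proceedings of ICML*, 1376–1385.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. American Mathematical Society.

Liu, J., Gelman, A., Hill, J., Su, Y.-S. and Kropko, J. (2014). On the stationary distribution of iterative imputations. *Biometrika* 101, 155–173.

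Oberman, H. I., van Buuren, S. and Vink, G. (2021). Missing the point: non-convergence in iterative imputation algorithms. arXiv:2110.11951.

Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory* 42, 1710–1722.

Srebro, N. and Shraibman, A. (2005). Rank, trace-norm and max-norm. *Proceedings of COLT*, 545–560.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zhang, Z. and Li, Y. (2026). Substantive-model-compatible multiple imputation for Cox regression with a diverging number of covariates. arXiv:2605.21757.

Zhu, J. and Raghunathan, T. E. (2015). Convergence properties of a sequential regression multiple imputation algorithm. *Journal of the American Statistical Association* 110, 1112–1124.

Zou, Y. and Näf, J. (2026). A missing guarantee for MICE: population-level convergence with nonparametric conditionals. arXiv:2612.49031.

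## Appendix: Proofs

Except in the proof of Theorem 4, the positive constants $c,C$, and those implicit in $O(\rho)$, $O(\rho^2)$ and similar terms, may depend on $\zeta$ and $D$ but not on $\gamma$, $h$ or $n$. Terms $o(1)$ refer to $n\to\infty$ with all design constants fixed. The standard concentration, symmetrization and contraction inequalities that we use are in Boucheron et al. (2013) and Vershynin (2018).

### A.1 Proof of Theorem 1

Changing an entry of column $k$ changes the logarithm of the Cox factor by at most $C_B|\beta_k|$. Given the past, an updated entry therefore takes each level with probability at least

$$
\epsilon_k=\epsilon e^{-C_B|\beta_k|}. \tag{S.1}
$$

This remains true after averaging over the coefficient draws.

Fix two starting states $x,x'$, and reveal the new entries one at a time. Given a common history of new entries, let $\pi,\pi'$ be the two conditional laws of the next entry, which lies in column $k$. All their masses lie in $[\epsilon_k,1-\epsilon_k]$. Hence

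$$
\pi_0=\frac{(1-\epsilon_k)\pi-\epsilon_k\pi'}{1-2\epsilon_k},\qquad
\pi_1=\frac{(1-\epsilon_k)\pi'-\epsilon_k\pi}{1-2\epsilon_k}
$$

are probability laws, with $\pi=(1-\epsilon_k)\pi_0+\epsilon_k\pi_1$ and $\pi'=\epsilon_k\pi_0+(1-\epsilon_k)\pi_1$.

Consider the randomized map that reads $d_n$ bits and draws each successive entry from $\pi_0$ or $\pi_1$ according to its bit. Independent Bernoulli$(\epsilon_k)$ bits produce $P(x,\cdot)$, and independent Bernoulli$(1-\epsilon_k)$ bits produce $P(x',\cdot)$. So the distance between these rows of $P$ is at most the distance between the two laws of bits.

There are at least $2^{d_n}/(d_n+1)$ strings with $\lceil d_n/2\rceil$ ones. Under either law, each has probability at least

$$
\sqrt\epsilon\,\{\epsilon(1-\epsilon)\}^{d_n/2}\exp\Big(-C_B\sum_kd_k|\beta_k|\Big). \tag{S.2}
$$

Since $\sum_kd_k|\beta_k|\le Bn$, any two rows of $P$ overlap by at least $\sqrt\epsilon\,(d_n+1)^{-1}e^{-Id_n-C_BBn}$. The maximal distance between rows is submultiplicative in $S$, which proves the first bound.

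With fixed working coefficients, $P$ is a product over subjects. By (S.1), one sweep gives each configuration of a subject probability at least $\epsilon^pe^{-C_BB}$. The distance after $S$ sweeps is therefore at most $n(1-\epsilon^pe^{-C_BB})^S$. ∎

### A.2 Proof of Theorem 2(a)

Let $\mu(b)$ be the mean of $A$ under an arbitrary field $b$, and put $\Gamma=(\mathrm{Id}-\gamma J)^{-1}$. This matrix is symmetric and nonnegative, with row sums at most 2. We need the comparison bound of Dobrushin (1970):

$$
|\mu_j(b)-\mu_j(b')|\le\sum_l\Gamma_{jl}\min(2,|b_l-b_l'|). \tag{S.3}
$$

To verify it, run the two random-scan Gibbs samplers with each update optimally coupled, and take a stationary law of the pair. The numbers $w_j=\mathbb E|A_j-A_j'|$ satisfy $w_j\le\gamma(Jw)_j+\min(2,|b_j-b_j'|)$, which gives (S.3).

Differentiating (S.3) gives $|\mathrm{Cov}_b(A_j,A_l)|\le\Gamma_{jl}$ for every $b$. The Hessian of the log partition function therefore has norm at most 2 everywhere. Hence, given $W$, the vector $A-\mu(b)$ is sub-Gaussian with an absolute constant.

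Put $\phi=(1,A,W/h)$, and write $v_A$ for the block of a vector $v$ that multiplies $A$. Given $V=0$, the vector $W/h=U$ consists of independent fair signs, and $|b_k|\le2\gamma^3$. For small $\gamma$, diagonal dominance gives $\mathrm{Cov}(A\mid U,V=0)\succeq\mathrm{Id}/2$. By (S.3), bounded differences and sign symmetry, $v_A^\top\mu(b)$ is centred and sub-Gaussian with scale $O(\gamma^3)\|v_A\|$. Thus, for all unit vectors $v$,

$$
\mathbb E\{(v^\top\phi)^2\mid V=0\}\ge\tfrac13,\qquad \mathbb E\{(v^\top\phi)^4\mid V=0\}\le C. \tag{S.4}
$$

Sign symmetry also gives $\mathbb E(X\mid V)=0$, so $\mathrm{Cov}(X)\succeq ch^2\,\mathrm{Id}$.

For an upper bound, note that given $V$, the vector $W$ is a function of $q$ independent inputs. Input $j$ consists of $F_j$ and the fair sign reserved for $U_j$. It affects $W$ only at $j$ and its neighbours. By (S.3), it changes $\mathbb E(v^\top X\mid W)$ by at most $2\sum_l\{|v_{W,l}|+(\Gamma|v_A|)_l\}$, where $l$ ranges over those vertices. The Efron–Stein inequality and the bound on $\mathrm{Cov}(A\mid W)$ give $\mathrm{Cov}(X)\preceq C\,\mathrm{Id}$.

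The Cox information is an integral over time of covariance matrices of $X$ under weights that are bounded above and below. Its eigenvalues are therefore bounded away from zero and infinity.

The working models are the full conditionals of the family whose log probability is quadratic in $A$, with a field affine in $W$. They are thus compatible, and (2) gives correctness and sparsity. The missingness pattern is independent of $(A,Y,\Delta)$ given $W$. Types 1 and 2 have the same law of $W$, so $\mathbb P(V\ne1\mid W)\ge2h^3/(1+2h^3)\ge h^3$. The counts follow from Hoeffding's inequality. The remaining assumptions of Zhang and Li concern boundedness, follow-up and clipping, and they hold by construction. ∎

### A.3 Two lemmas on the data

Put $r_{ik}=A_{ik}-\tanh u_{ik}$, computed from the true values. For $w\in\mathbb R^n$, write

$$
\langle w\rangle_k=\frac1n\sum_{i:\,V_i\ne2,\ F_{ik}=0}w_i .
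$$

On these rows $A_{ik}$ is observed, $W_{ik}/h=U_{ik}$ and $|u_{ik}|\le2\gamma$. Let $\phi^{(k)}$ be $\phi$ without $A_k$, and let $\phi^{[k]}$ be $\phi$ without both $A_k$ and $W_k/h$.

**Lemma 1.** *With probability tending to one, the following hold uniformly in the column indices.*

*(i) We have $d_k=\{\rho/2+o(1)\}n$. Among the missing entries of column $k$, a fraction $\zeta+o(1)$ have $|F_{ik}|=1$, a fraction $1/2+o(1)$ have $\sigma_{ik}=1$, and at most a fraction $2h$ have $A_{ik}\ne\sigma_{ik}$. At most $2h^3n$ subjects have type 2. For $j\ne l$, at most $\rho^2n$ subjects have $F_{ij}F_{il}\ne0$.*

*(ii) Whenever $\|v\|=1$ and $\|v'\|\le1$, at least $cn$ subjects of type 0 satisfy $|v^\top\phi_i|\ge c$ and $|v'^\top\phi_i|\le C$.*

*(iii) We have $\|n^{-1}\sum_iR_{ik}r_{ik}\phi_i^{(k)}\|=o(1)$ and $\|\langle U_k\phi^{[k]}\rangle_k\|\le C\rho$.*

*(iv) Every $e\in[-2,2]^n$ supported on the missing rows of a single column $j$ satisfies*

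$$
\sum_k\{\langle r_ke\rangle_k^2+\langle U_ke\rangle_k^2\}\le C\rho^2 .
$$

*Proof.* At a missing entry, $|b_k|\ge\zeta\gamma^3/(4h)$. For small $h$, (2) then shows that $A_k$ differs from $\operatorname{sign}(W_k)$ with probability at most $h$. Hoeffding's inequality and a union bound give (i).

By (S.4) and the Paley–Zygmund and Markov inequalities, the event in (ii) has probability bounded below for each $v,v'$. These events form a class of VC dimension $O(p)=o(n)$, so their frequencies converge uniformly.

In (iii), all coordinates are averages of bounded variables. The sampling errors therefore have norm of order $\sqrt{p\log n/n}=o(1)$, uniformly in $k$. The first vector has mean zero by (2). For the second, condition on $V$ and put $\bar U_k=1(F_k=0)U_k$. This variable has mean zero, which handles the intercept. There are three other contributions.

- We have $\mathbb E(\bar U_kF_j)=0$ for $j\ne k$. This follows from (3) if $j$ is a neighbour of $k$, and from independence otherwise.
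- The mean $\mathbb E(\bar U_k\bar U_j)$ vanishes beyond graph distance 2. For other $j\ne k$ it is at most $D\rho$ in absolute value, because $U_k$ is an independent fair sign unless a neighbour has nonzero $F$.
- Let $b'$ be $b$ with its coordinates within distance 2 of $k$ set to zero. Then $b'$ is independent of $\bar U_k$. By (S.3), $\|\mathbb E(\bar U_kA)\|\le\mathbb E\|\mu(b)-\mu(b')\|\le C(\rho+\gamma^3)$.

Since $W_j/h=F_j/h+\bar U_j$, this proves (iii).

For (iv), let $\chi\in\mathbb R^q$ have coordinates $1(V=1,F_j\ne0,F_k=0)\,r_k$. Given $(V,W)$, the residuals $r_k,r_l$ of distinct nonadjacent vertices are uncorrelated, because $r_l$ does not involve $A_k$. Each row of $\mathbb E\chi\chi^\top$ thus has at most $D+1$ nonzero entries, each at most $4\rho$ in absolute value.

As $\|\chi\|^2\le4q$ and $q\log n=o(n)$, the matrix Bernstein inequality gives $\|n^{-1}\sum_i\chi_i\chi_i^\top\|\le C\rho$ for all $j$. Therefore

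$$
\sum_k\langle r_ke\rangle_k^2=\Big\|\frac1n\sum_ie_i\chi_i\Big\|^2\le C\rho\,\frac{\|e\|^2}n\le C\rho^2 .
$$

The same argument applies with $U_k$ in place of $r_k$. Indeed, given $V=1$ and $F_j\ne0$, the variables $\bar U_k$ are centred, and they are independent beyond distance 2. ∎

The next lemma transfers bounds from observed entries to missing ones. Restrict $F$ to the subjects of type 1, and put $M_{ik}=1(F_{ik}\ne0)$.

**Lemma 2.** *Let $\psi:\mathbb R\to[0,1]$ be a fixed $L$-Lipschitz function, with $L\ge1$. With probability tending to one,*

$$
\sum_{i,k}(M_{ik}-\rho)\,\psi\{(F\Xi+N)_{ik}\}\le CLh^{1/3}nq
$$

*simultaneously for all $N$ with $\|N\|_*\le2hq\sqrt n$ and all $\Xi\in\mathbb R^{q\times q}$ with zero diagonal and columns of norm at most 1.*

*Proof.* For $\mathcal J\subset\{1,\dots,q\}$, define

$$
\Phi_{\mathcal J}=\sup_{\Xi,N}\sum_i\sum_{k\in\mathcal J}(M_{ik}-\rho)\,\psi\Big(\sum_{j\notin\mathcal J}F_{ij}\Xi_{jk}+N_{ik}\Big).
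$$

Condition on the types and on the columns of $F$ outside $\mathcal J$. The variables $M_{ik}$ in this sum are then independent Bernoulli$(\rho)$. Let $\mathcal E$ be a matrix of independent fair signs. Symmetrization, contraction and the bound $\mathbb E\|\mathcal E\|\le C\sqrt n$ give, for large $n$,

$$
\mathbb E\Phi_{\mathcal J}\le2L\{q\sqrt{nq}+2hq\sqrt n\,\mathbb E\|\mathcal E\|\}\le CLhnq .
$$

By bounded differences, $\Phi_{\mathcal J}$ exceeds its conditional mean by $hnq$ with probability at most $e^{-2h^2nq}$. With probability tending to one, therefore, $\Phi_{\mathcal J}\le CLhnq$ for all $2^q$ subsets. We may also assume $\|F\|\le C\sqrt n$, since the entries of $F$ are independent, centred and bounded.

Given $\Xi$, assign its indices independently and uniformly to $m=\lceil h^{-2/3}\rceil$ groups. Let $\Xi'$ retain the entries whose two indices share a group. Since the diagonal is zero, some assignment has $\|\Xi'\|_F^2\le q/m$.

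Removing $\Xi'$ changes the sum in the lemma by at most $L\sqrt{nq}\,\|F\Xi'\|_F\le CLnq/\sqrt m$. What remains is at most the sum of $\Phi_{\mathcal J}$ over the groups. The total is at most $CL(mh+m^{-1/2})nq$, as required. ∎

### A.4 Proof of Theorem 2(b)

Let $\psi(w)$ be 0 for $|w|\le\gamma^4/2$, 1 for $|w|\ge\gamma^4$, and linear in between. Work on the events of Lemmas 1 and 2. The rest of the argument is deterministic.

Fix any realization of a sweep. At the visit to column $k$, let $e_j=\widetilde A_j-A_j\in\mathbb R^n$ be the current error in column $j$. Each $e_j$ takes at most two values during the sweep. By Lemma 1(iv) and Markov's inequality, all but $\zeta q/4$ visits satisfy

$$
\sum_j\{\langle r_ke_j\rangle_k^2+\langle U_ke_j\rangle_k^2\}\le C\rho^2. \tag{S.5}
$$

Let $\mathcal K$ be the set of accurate visits that satisfy (S.5).

**Step 1: a rough bound on the fit.** Fix $k\in\mathcal K$, and let $\widetilde\phi_i=(1,\widetilde A_i,W_i/h)$. Applied to the completed data, the true coefficient $\alpha^0$ gives the linear predictor $u_{ik}+y_i$, where

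$$
y_i=\gamma\sum_jJ_{kj}e_{ij},\qquad \langle y^2\rangle_k\le4\gamma^2\rho=4\rho^2 .
$$

Write the fitted predictor as $u_{ik}+z_i$, with $z_i=y_i+\xi^\top\widetilde\phi_i^{(k)}$. Let $\theta$ be the coordinate of $\xi$ that multiplies $W_k/h$. Define $z^\star,\xi^\star,\theta^\star$ in the same way from $\alpha^\star$.

Put $\mathcal H(z)=\min(z^2,|z|)$. The remainder $\log\cosh(u+z)-\log\cosh u-z\tanh u$ always lies in $[0,z^2/2]$. For $|u|\le1$ it is at least $c\mathcal H(z)$. Hence $L_k(\widehat\alpha)\le L_k(\alpha^0)$ implies

$$
c\langle\mathcal H(z)\rangle_k\le\xi^\top\frac1n\sum_iR_{ik}r_{ik}\widetilde\phi_i^{(k)}+\tfrac12\langle y^2\rangle_k+o(1)\le C\rho\|\xi\|+C\rho^2,
$$

where the last step uses Lemma 1(iii) and (S.5).

Subjects of type 0 have no imputed entries. By Lemma 1(ii), the left side is therefore at least $c\mathcal H(\|\xi\|)$. For small $\rho$ it follows that

$$
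\|\xi\|\le C\rho,\qquad \langle\mathcal H(z)\rangle_k\le C\rho^2. \tag{S.6}
$$

Accuracy gives $\langle\operatorname{sech}^2(u_k+z)(z^\star-z)^2\rangle_k\le\gamma^8$. Combining this with Lemma 1(ii) and with (S.6), respectively, we obtain

$$
\|\xi^\star-\xi\|\le C\gamma^4,\qquad \langle1(|z^\star|>2)\rangle_k\le C\rho^2. \tag{S.7}
$$

**Step 2: the coefficient of $W_k$.** Divide the score equation for $W_k$ by $h$. The ridge term is $o(1)$, and the subjects of type 2 contribute $O(h^2)$. With Lemma 1(iii), this gives

$$
\langle U_k\{\tanh(u_k+z)-\tanh u_k\}\rangle_k=O(h^2)+o(1).
$$

For $|u|\le2\gamma$,

$$
|\tanh(u+z)-\tanh u-z|\le C\{\rho|z|+\mathcal H(z)\}\le C\{\rho^2+\mathcal H(z)\}.
$$

By (S.6), therefore, $\langle U_kz\rangle_k=O(\rho^2)$.

Now expand $z$. The coordinates of $\xi$ other than $\theta$ contribute $O(\rho^2)$, by Lemma 1(iii), (S.5) and (S.6). The coordinate $\theta$ contributes $\theta\langle1\rangle_k=\theta+O(\rho^2)$. Thus $\theta=-\langle U_ky\rangle_k+O(\rho^2)$.

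Define $s_j=(\rho n)^{-1}\sum_ig(F_{ij})e_{ij}$, so that $|s_j|\le2$. Let $j$ be a neighbour of $k$. By Lemma 1(i), all but $D\rho^2n$ of the missing rows of column $j$ have $F_{ik}=0$ and $U_{ik}=-g(F_{ij})$. Hence $\langle U_ke_j\rangle_k=-\rho s_j+O(\rho^2)$. Together with (S.7), this yields

$$
\theta^\star=\gamma^3(Js)_k+O(\gamma^4). \tag{S.8}
$$

**Step 3: averaging on the expander.** The vector $s$ changes during the sweep, so write $s^{(k)}$ for its value at visit $k$. Split the columns into $m=\lceil D^{1/4}\rceil$ consecutive blocks of size at most $2q/m$. Let $s^{\mathcal J}$ be the value of $s$ at the start of block $\mathcal J$.

For $k\in\mathcal J$, the difference $s^{(k)}-s^{\mathcal J}$ is supported on $\mathcal J$ and has entries bounded by 4. Therefore

$$
|\{(J-\Pi)s^{(k)}\}_k|\le|\{(J-\Pi)s^{\mathcal J}\}_k|+4|\{(J-\Pi)\mathbf 1_{\mathcal J}\}_k|+16/m .
$$

By (1) and the Cauchy–Schwarz inequality, the sum over all $k$ is at most

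$$
18mqD^{-1/2}+16q/m\le52qD^{-1/4}\le\zeta^2q/4 .
$$

So at all but $\zeta q/4$ visits, $(Js)_k$ is within $\zeta$ of the current mean $\bar s$.

If $|F_{ij}|=a$ and $A_{ij}=\sigma_{ij}$, then $g(F_{ij})e_{ij}=-2\cdot1(x_{ij}\ne\sigma_{ij})$. Since $\rho nq=\{2+o(1)\}d_n$, Lemma 1(i) gives $|\bar s+f(x)|\le3\zeta$. For small $\gamma$, (S.8) now shows that all but $\zeta q/4$ visits in $\mathcal K$ satisfy

$$
|\theta^\star+\gamma^3f(x)|\le5\zeta\gamma^3. \tag{S.9}
$$

**Step 4: the other coefficients.** For $k\in\mathcal K$, define

$$
Q_{ik}=h\,\xi^{\star\top}\widetilde\phi_i^{(k)}-\theta^\star W_{ik},
$$

and set $Q_{ik}=0$ for $k\notin\mathcal K$.

On subjects of type 1 we can write $Q=F\Xi+N$. Here $\Xi_{jk}$ is the coefficient of $W_j/h$ in $\xi^\star$ at visit $k\in\mathcal K$ for $j\ne k$, and is zero otherwise. The columns of $\Xi$ have norm at most 1, by (S.6) and (S.7).

Every column of $N$ is a linear combination of the same $3q+1$ vectors: the constant vector, the old and new columns of $\widetilde A$, and the columns $1(F_{ij}=0)U_{ij}$. These vectors have entries bounded by 1, and each coefficient vector has norm at most $h$. Consequently $\|N\|_*\le\sqrt{4nq}\cdot h\sqrt q$, and Lemma 2 applies.

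At an observed entry with $k\in\mathcal K$, we have $Q_{ik}=h(z_i^\star-y_i-\theta^\star U_{ik})$. If $|z_i^\star|\le2$, then $|Q_{ik}|\le3h$ and so $\psi(Q_{ik})=0$. By (S.7) and Lemma 2,

$$
\begin{aligned}
(1-\rho)\sum_{i,k}M_{ik}\psi(Q_{ik})
&=\rho\sum_{i,k}(1-M_{ik})\psi(Q_{ik})+\sum_{i,k}(M_{ik}-\rho)\psi(Q_{ik})\\
&\le C(\rho^3+\gamma^{-4}h^{1/3})nq .
\end{aligned}
$$

For small $h$ this is at most $C\rho^2d_n$. Hence all but $\zeta q/4$ columns have at most $\zeta d_k$ missing entries with $|Q_{ik}|\ge\gamma^4$.

**Step 5: conclusion.** At a missing entry of a column $k\in\mathcal K$, the linear predictor of the proposal is

$$
\gamma(J\widetilde A_i)_k+\{(t_k\gamma^3+\theta^\star)F_{ik}+Q_{ik}\}/h .
$$

Suppose that (S.9) holds and $|t_k-f(x)|\ge6\zeta$. Then $(t_k\gamma^3+\theta^\star)F_{ik}$ has the favoured sign, and its magnitude is at least $\zeta^2\gamma^3\ge2\gamma^4$. If also $|Q_{ik}|<\gamma^4$, the predictor has that sign and magnitude at least $\gamma^4/h-1$. For small $h$, the favoured value is then proposed with probability exactly $1-\epsilon$.

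The acceptance probability is at least $e^{-C_B|\beta_k|}$. This is at least $1-\zeta$ outside at most $C_BB/\zeta\le\zeta q/4$ columns. We have discarded four sets of at most $\zeta q/4$ visits each, and every other accurate visit is regular. ∎

### A.5 Proof of Theorem 3

Realize each entry update with its own uniform variable. The entry takes its favoured value when this variable is below the conditional probability of that value. Call the update *noisy* if the variable exceeds $1-\epsilon-\zeta$. The noise indicators are independent Bernoulli$(\epsilon+\zeta)$ variables, however the Cox parameters are chosen.

A *window* consists of $q$ consecutive visits, so it updates every missing entry exactly once. Call it *$v$-quiet* if it has at most $vd_n$ noisy updates and at most $\zeta q$ inaccurate visits. For the plug-in chain and $v>\epsilon+\zeta$, Chernoff's bound gives

$$
\mathbb P(\text{a given window is not }v\text{-quiet})\le e^{-d_n\mathrm{KL}(v\|\epsilon+\zeta)}. \tag{S.10}
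$$

A window meets at most two sweeps. By Theorem 2(b), a quiet window has at most $3\zeta q$ irregular visits. The columns have asymptotically equal sizes, so we obtain the following property.

> **(Q)** If a window is $v$-quiet and $|t_k-f|\ge6\zeta$ at all its visits, then all but $(v+5\zeta)d_n$ of its updates take the favoured value. The same holds for an initial segment of the window.

Let $f_k$ be the fraction of the missing entries of column $k$ that differ from $\sigma$. Call a visit *typical* if at most $(\epsilon+2\zeta)d_k$ of its updates are noisy. Any given $2q$ visits are all typical with probability $1-o(1)$. After a typical regular visit with $|t_k-f|\ge6\zeta$, all but a fraction $\epsilon+3\zeta$ of the column have the favoured value.

**Step 1: the prescribed start is trapped.** By Lemma 1(i) and Hoeffding's inequality, with probability $1-o(1)$ the initial state has $f_k=1/2+o(1)$ for all $k$. By (5), (S.10) and a union bound, all windows in the first $\exp\{(I-\delta)d_n\}$ sweeps are $v_-$-quiet with probability $1-o(1)$. Assume these events, and that all visits of the first sweep are typical.

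We show by induction that $f\ge t+6\zeta$ at every visit to an ordinary column. In the first sweep, the ordinary columns come first. Each earlier regular visit has left $f_k\ge1-\epsilon-3\zeta\ge1/2$, and at most $2\zeta q$ visits are irregular. Thus $f\ge1/2-2\zeta\ge t+6\zeta$.

At any later visit, every entry was last updated in the preceding window. There, $-\sigma$ was favoured in all ordinary columns. By (Q) and (4),

$$
1-f\le\iota+v_-+5\zeta+o(1)\le\tfrac12+6\zeta\le1-t-6\zeta .
$$

This completes the induction.

Any given sweep $S$ is also $(\epsilon+2\zeta)$-quiet with probability $1-o(1)$. Property (Q) then gives $1-f(x_S)\le\iota+\epsilon+8\zeta$. Since $|\mathrm{err}-f|\le2h$, part (b) follows.

**Step 2: the correct region is harder to leave.** Call a sweep *correct* if $f\le t-6\zeta$ at all its visits, and put

$$
S_*=\lceil\exp\{(1-\iota/2)Id_n\}\rceil .
$$

By (5) and (S.10), all windows in the first $S_*$ sweeps are $v_+$-quiet with probability $1-o(1)$. On this event, once one sweep is correct, so are all later sweeps up to $S_*$. Indeed, at each later visit, (Q) applied to the preceding window gives $f\le v_++5\zeta=t-6\zeta$.

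**Step 3: the correct region is reached from every state.** Given the past, the entries of a visited column are independent, and each becomes $\sigma_{ik}$ with probability at least $\epsilon_k$. Counting strings as in (S.2), the visit leaves $f_k\le1/2$ with probability at least

$$
\sqrt\epsilon\,(d_k+1)^{-1}\exp\{-Id_k-C_B|\beta_k|d_k\}.
$$

Since $q\log n+n=o(d_n)$, this happens for all ordinary columns of a sweep with probability at least $\exp\{-(1-\iota+o(1))Id_n\}$. Given that event, the remaining visits of the sweep and all visits of the next sweep are typical with probability at least $1/2$.

We claim that the next sweep is then correct. Disregard the at most $2\zeta q$ columns with an irregular visit in either sweep. At the start of the second sweep, every remaining ordinary column has $f_k\le1/2$, and every remaining pinned column has $f_k\le\epsilon+3\zeta$. As long as these bounds hold, (4) gives

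$$
f\le\tfrac12-\iota(\tfrac12-\epsilon-3\zeta)+3\zeta\le t-6\zeta .
$$

The next visit therefore favours $\sigma$ and preserves the bounds. The claim follows by induction.

Thus, whatever the past, each successive pair of sweeps ends with a correct sweep with probability at least $\exp\{-(1-\iota+o(1))Id_n\}$. The product of this probability and $S_*$ tends to infinity. So a correct sweep occurs by time $S_*$ with probability $1-o(1)$, uniformly in the starting state.

By Step 2, sweep $S_*$ is correct with probability $1-o(1)$. It is also $(\epsilon+2\zeta)$-quiet with probability $1-o(1)$, and then (Q) gives $f(x_{S_*})\le\epsilon+7\zeta$. Starting the chain from $\nu$ proves part (a).

The events in (a) and (b) are disjoint because $\delta<1/2-\epsilon$. This gives the total variation statement and the lower bound on $t_{\rm mix}$. The upper bound is Theorem 1. ∎

### A.6 Proof of Theorem 4

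Write each draw as $\alpha^\star=\widehat\alpha+(nH)^{-1/2}G$, using independent standard normal vectors $G\in\mathbb R^p$. A visit is inaccurate exactly when $\|G\|^2>n\gamma^8$. These events are independent, and for large $n$ each has probability at most

$$
2^{p/2}e^{-n\gamma^8/4}\le e^{-n\gamma^8/5}.
$$

Hence (S.10) holds with the additional term $2^qe^{-\zeta qn\gamma^8/5}$. Since $d_n\le nq$, there is a constant $c>0$ such that all windows in the first $e^{cd_n}$ sweeps are both $v_-$-quiet and $v_+$-quiet with probability $1-o(1)$.

Step 1 of the preceding proof now applies over this range, and proves the claim for the prescribed start.

For comparison, start the chain at $x=\sigma$. Applying (Q) first to initial segments and then to full windows shows that every sweep in the range is correct. Therefore $\mathrm{err}(x_S)\le\epsilon+\delta$ with probability $1-o(1)$, uniformly in $S\le e^{cd_n}$.

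The laws of $x_S$ from these two starts are at distance $1-o(1)$. One of them is thus at distance at least $1/2-o(1)$ from $\nu$, so $t_{\rm mix}>e^{cd_n}$. Theorem 1 gives the upper bound. ∎
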